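# The Privacy Guarantee of the XOR Mechanism: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The XOR mechanism of Ji et al. (PVLDB 2021) releases an $N\times P$ binary matrix after flipping its entries with correlated Bernoulli noise. Its main theorem asserts that a norm condition on the noise parameters implies $\epsilon$-differential privacy. In this paper, we show that the theorem is false as stated, already for a $1\times2$ matrix, so it has no proof at full strength. We prove a corrected condition, valid for all queries and all admissible parameters, by flipping one bit and applying the Cauchy–Schwarz inequality. The condition has two new coefficients, $\sqrt{2P-1}$ and $\sqrt{2P+2}$, both attained at sensitivity one (the second when $N\ge2$). We then show that the published theorem holds for all queries of sensitivity $s\ge1$ exactly when $s=NP$, or $P=1$ and $s\geq2$. Finally, the particular parameters recommended by Ji et al. do give $\epsilon$-differential privacy when $N\ge2$ and $N\sqrt P\ge4$. All results assume that the noise is sampled exactly.

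## 1 INTRODUCTION

Graphs, voting records and encoded genomes are naturally stored as binary matrices. To release such data under differential privacy [4], Ji, Li, Yilmaz, Ayday, Ye and Sun [5] introduced the XOR mechanism. Its noise is governed by symmetric $P\times P$ matrices: $\Theta$ couples the entries within a row, and $\Lambda_{i,j}$ couples rows $i$ and $j$. Their main result [5, Theorem 1] asserts that a query of sensitivity $s_f$ is released with $\epsilon$-differential privacy whenever

$$s_f\Big(\|\Theta\|_F+\sum_{i<j}\|\Lambda_{i,j}\|_F\Big)\le\epsilon. \tag{1}$$

They write each norm as the $l_2$ norm of the eigenvalues, which equals the Frobenius norm for a symmetric matrix.

The published argument passes through trace inequalities and singular values, and it is natural to look for a simpler one. However, **condition (1) does not imply $\epsilon$-differential privacy.** A single bit interacts with an entire row and column of $\Theta$, and the sum of those $2P-1$ entries can exceed $\|\Theta\|_F$. We therefore do not prove the published statement. We refute it, give a short proof of a replacement, and identify cases in which the original conclusion survives.

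Our contributions are the following.

- We give a two-bit counterexample and locate the invalid steps in the published proof (Example 1 and Remark 1).
- We prove a corrected sufficient condition without any spectral tools (Theorem 1). Its coefficients are attained at sensitivity one, the second when $N\ge2$ (Proposition 1).
- We determine the triples $(N,P,s_f)$ for which (1) is always sufficient (Theorem 2 and Corollary 1).
- We recover the claimed guarantee for the parameters of [5, Algorithm 1] when $N\ge2$ and $N\sqrt P\ge4$ (Theorem 3).

Section 2 discusses earlier work, and Section 3 fixes notation. Section 4 contains the counterexample and the privacy analysis. Section 5 treats the recommended parameters, and Section 6 concludes.

## 2 RELATED WORK

**The XOR Mechanism.** The mechanism of [5] is a correlated form of Warner's randomized response [9], with noise drawn from Lovison's matrix-valued Bernoulli distribution [7]. Jiang et al. [6] restate the guarantee of [5] as their Theorem 2.1 and use it for genomic data with all $\Lambda_{i,j}=0$. They also design a different noise generator, which we do not analyze. We are not aware of another proof of the guarantee or of an earlier counterexample.

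**Privacy from Lipschitz Log-Densities.** Our strategy is standard: bound the Lipschitz constant of the log-density of the noise, and multiply by the sensitivity. This is how Dwork et al. [4] analyze the Laplace mechanism. The same idea underlies the exponential mechanism [8] and metric differential privacy [2].

**Quadratic Exponential Models.** Binary distributions with quadratic log-probabilities are classical [1, 3]. The effect of one bit on the log-probability is the conditional log-odds of Besag's autologistic model [1]. A special case appears as the quantity $\kappa_u$ in [6, Theorem 4.2]. What we add is the sharp comparison of this increment with the norms in (1).

## 3 PRELIMINARIES

We write $\langle X,Y\rangle=\sum_{p,q}X_{pq}Y_{pq}$, so the Cauchy–Schwarz inequality reads $|\langle X,Y\rangle|\le\|X\|_F\|Y\|_F$. Empty sums are zero. Table 1 collects the remaining notation.

**Table 1: Notation.**

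| Symbol | Meaning |
|---|---|
| $b_i$ | row $i$ of $B\in\{0,1\}^{N\times P}$, as a column vector |
| $e_p$, $\mathbf 1$ | the $p$-th unit vector and the all-ones vector in $\mathbb R^P$ |
| $E$ | the all-ones $N\times P$ matrix |
| $S$ | $\sum_{i<j}\lVert\Lambda_{i,j}\rVert_F$, the total coupling |
| $M$ | $\max_i\sum_{j\ne i}\lVert\Lambda_{i,j}\rVert_F$, the largest coupling of one row; $M\le S$ |

### 3.1 Differential Privacy

**Definition 1** [4]. *A mechanism $\mathbb M$ is $\epsilon$-differentially private if $\Pr[\mathbb M(D)\in\Omega]\le e^\epsilon\Pr[\mathbb M(D')\in\Omega]$ for all events $\Omega$ and all neighboring datasets $D,D'$, that is, datasets differing in one record.*

**Definition 2.** *Let $f$ be a query with values in $\{0,1\}^{N\times P}$. A* difference *of $f$ is a matrix $\Delta=f(D)\oplus f(D')$ with $D,D'$ neighboring. The sensitivity $s_f$ is the largest number of ones in a difference. We write $r_f$ for the largest number of nonzero rows in a difference.*

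This $s_f$ is the sensitivity of [5, Definition 3]. Every nonzero binary matrix $\Delta$ is the only nonzero difference of some query. Indeed, let the records be bits, and set $f_\Delta(D)=\Delta$ if $D$ contains an odd number of ones and $f_\Delta(D)=0$ otherwise.

### 3.2 The Noise and the Mechanism

As in [5], the admissible parameters are real symmetric $P\times P$ matrices $\Theta$ and $\Lambda_{i,j}=\Lambda_{j,i}$ ($i\ne j$). They do not depend on the dataset.

**Definition 3** [5, 7]. *The XOR mechanism outputs $f(D)\oplus\mathcal B$, where $\Pr[\mathcal B=B]$ is proportional to $e^{H(B)}$ and*

$$H(B)=\sum_i b_i^\top\Theta b_i+2\sum_{i<j}b_i^\top\Lambda_{i,j}b_j. \tag{2}$$

This is the exponent in [5, Definition 4] with the traces expanded. The factor 2 arises because that definition sums over ordered pairs $(i,j)$.

The output equals $Y$ exactly when $\mathcal B=Y\oplus f(D)$. The normalizing constant cancels in likelihood ratios, and on a finite output space it suffices to test single outputs. Hence the mechanism is $\epsilon$-differentially private if and only if $\epsilon\ge\epsilon^*$, where

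$$\epsilon^*=\max_{\Delta,\,B}\,\big|H(B)-H(B\oplus\Delta)\big|. \tag{3}$$

Here $\Delta$ ranges over the differences of $f$, and $B$ over $\{0,1\}^{N\times P}$.

## 4 PRIVACY OF THE XOR MECHANISM

We first refute the published guarantee, then correct it, and then determine its range of validity.

### 4.1 A Counterexample

**Example 1.** Let $N=1$ and $P=2$. Let the dataset be one bit $d$ and let $f(d)=(d,0)$, so that $s_f=1$. Take

$$\Theta=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

Its eigenvalues are 3 and 1, so (1) holds with $\epsilon=\sqrt{10}$. The output $(1,1)$ requires noise $(1,1)$ when $d=0$ and noise $(0,1)$ when $d=1$. Since $H(1,1)=6$ and $H(0,1)=2$,

$$\frac{\Pr[\text{output}=(1,1)\mid d=0]}{\Pr[\text{output}=(1,1)\mid d=1]}=e^{4}>e^{\sqrt{10}}.$$

Thus [5, Theorem 1] is false. Rescaling $\Theta$ gives a counterexample for every $\epsilon>0$. The matrix is also positive definite with positive entries, as assumed in [5, Section 5.1].

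**Remark 1.** *The argument in [5, Appendix A] fails in both of its parts. In the bound for $\Theta$, the step after (c) uses $\sqrt{\sum_p a_p^2}\le|\sum_p a_p|$, where the $a_p$ are differences of squared singular values. These can have mixed signs. In Example 1 they are $2$ and $-1$, and the step reads $\sqrt5\le1$. In the bound for $\Lambda_{i,j}$, step (a) sets $b_i^\top\Lambda_{i,j}b_i=0$. This is false whenever $\Lambda_{i,j}$ is positive definite and $b_i\ne0$.*

### 4.2 Privacy Guarantee

**Theorem 1.** *For every query and all admissible parameters, the XOR mechanism is $\epsilon$-differentially private if*

$$s_f\Big(\sqrt{2P-1}\,\|\Theta\|_F+\sqrt{2P+2}\,\max_i\sum_{j\ne i}\|\Lambda_{i,j}\|_F\Big)\le\epsilon. \tag{4}$$

**Proof.** Suppose $B_{ip}=0$, and flip this bit, so that $b_i$ becomes $b_i+e_p$. By (2), $H$ changes by

$$\big\langle\Theta,\ \underbrace{e_pe_p^\top+e_pb_i^\top+b_ie_p^\top}_{K}\big\rangle+\sum_{j\ne i}\big\langle\Lambda_{i,j},\ \underbrace{e_pb_j^\top+b_je_p^\top}_{L_j}\big\rangle. \tag{5}$$

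The matrices $K$ and $L_j$ vanish outside the $2P-1$ positions in row $p$ or column $p$. Their entries are 0 or 1, except that $(L_j)_{pp}$ may be 2. Hence $\|K\|_F^2\le2P-1$ and $\|L_j\|_F^2\le2P+2$. By Cauchy–Schwarz, a flip in either direction changes $H$ by at most $\sqrt{2P-1}\,\|\Theta\|_F+\sqrt{2P+2}\,M$ in absolute value. At most $s_f$ flips lead from $B$ to $B\oplus\Delta$, so (3) gives $\epsilon^*\le\epsilon$. □

Neither coefficient in (4) can be replaced by a smaller number depending only on $N$ and $P$. The second is, of course, relevant only when $N\ge2$.

**Proposition 1.** *For all $N$ and $P$ there is a query with $s_f=1$ for which $\epsilon^*$ equals the left side of (4)*

*(a) for some $\Theta\neq0$, with all $\Lambda_{i,j}=0$; and*

*(b) if $N\ge2$, for some $\Lambda_{1,2}=\Lambda_{2,1}\ne0$, with all other parameters zero.*

**Proof.** We choose the parameters that give equality in Cauchy–Schwarz. Appendix A has the details. □

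**Remark 2.** *Since $M\le S$, condition (1) always implies $\sqrt{2P+2}\,\epsilon$-differential privacy. By Proposition 1(b), this factor is optimal for $N\ge2$. Condition (4) can also be less restrictive than (1), because it charges only the couplings of one row. For instance, $M=2S/N$ when all $\Lambda_{i,j}$ have the same norm.*

### 4.3 When the Published Condition Suffices

Call a row *mixed* if it contains both a zero and a one.

**Theorem 2.** *Let $f$ be a query with $s_f\ge1$.*

*(a) Suppose that $s_f=r_fP$, and that either $r_f\ge2$ or all $\Lambda_{i,j}$ vanish. Then (1) implies $\epsilon$-differential privacy.*

*(b) Let $\Delta$ be a difference of $f$ with $s_f$ ones. Suppose that $\Delta$ has a mixed row, or that $N\ge2$ and $\Delta$ has exactly one nonzero row. Then for every $\epsilon>0$ there are parameters satisfying (1) for which the mechanism is not $\epsilon$-differentially private. All parameter matrices can be chosen positive definite with positive entries.*

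**Proof.** For (a), we apply Cauchy–Schwarz to all changed rows at once. For (b), we evaluate (3) at $B=E$ with an all-ones parameter matrix. Appendix B has the details. □

**Corollary 1.** *Fix $N$, $P$, an integer $1\le s\le NP$, and $\epsilon>0$. Condition (1) implies $\epsilon$-differential privacy for all queries of sensitivity $s$ and all admissible parameters if and only if $s=NP$, or $P=1$ and $s\ge2$.*

**Proof.** If $s=NP$, then $r_f=N$, and there are no $\Lambda_{i,j}$ when $N=1$. If $P=1$ and $s\ge2$, then $r_f=s\ge2$. Theorem 2(a) covers both cases.

Two cases remain. If $P\ge2$ and $s<NP$, choose $\Delta$ with $s$ ones, $\Delta_{11}=1$ and $\Delta_{12}=0$. If $P=s=1<N$, choose $\Delta$ with a single one. In both cases Theorem 2(b) applies to $f_\Delta$. □

**Remark 3.** *Suppose each record is one row and can be replaced arbitrarily, so that $r_f=1$ and $s_f=P$. If all $\Lambda_{i,j}=0$, as in the object-independent setting of [5, Section 7], then (1) is sufficient. In contrast, for adjacency matrices of graphs that differ in one edge, every difference has a mixed row. There (1) alone is not sufficient.*

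## 5 THE RECOMMENDED PARAMETERS

Algorithm 1 of [5] gives each parameter matrix a single eigenvalue of multiplicity $P$. For $N\ge2$, $s_f\ge1$ and an allocation parameter $\alpha$, its output is therefore

$$\Theta=\theta I,\quad\Lambda_{i,j}=\lambda I,\qquad\theta=\frac{\alpha\epsilon}{s_f\sqrt P},\quad\lambda=\frac{2(1-\alpha)\epsilon}{s_f\sqrt P\,N(N-1)}. \tag{6}$$

**Theorem 3.** *Let $N\ge2$, $s_f\ge1$ and $0\le\alpha\le1$. With the parameters (6),*

$$\epsilon^*\le\Big(\alpha\cdot\frac1{\sqrt P}+(1-\alpha)\cdot\frac{4}{N\sqrt P}\Big)\epsilon.$$

*In particular, the mechanism is $\epsilon$-differentially private if $N\sqrt P\ge4$.*

**Proof.** The increment (5) equals $\theta+2\lambda\sum_{j\ne i}B_{jp}$, which lies between $0$ and $\theta+2(N-1)\lambda$. Multiply by $s_f$ and substitute (6). If $N\sqrt P\ge4$, the bracket is a convex combination of two numbers that are at most 1. □

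**Remark 4.** *The size restriction holds for the query matrices in both case studies of [5], and for all adjacency matrices on at least three vertices. Post-processing preserves privacy, so the graph release guarantee [5, Theorem 3] follows for $N\ge3$ with exactly sampled noise. Theorem 3 does need some size restriction: for $N=2$ and $P=s_f=1$, we have $\epsilon^*=\theta+2\lambda=(2-\alpha)\epsilon$, which exceeds $\epsilon$ when $\alpha<1$.*

## 6 CONCLUSIONS

We have shown that the published privacy condition for the XOR mechanism is not sufficient. For $N\ge2$, it can understate the privacy loss by a factor of $\sqrt{2P+2}$, and by no more. A one-bit computation proves the corrected condition (4) for every query. The same computation justifies the recommended parameters when $N\ge2$ and $N\sqrt P\ge4$. These results concern the exact distribution of Definition 3, and we make no claim about the Monte Carlo sampler used in [5].

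## A PROOF OF PROPOSITION 1

Let $\Delta$ have a single one, at position $(1,1)$, and take the query $f_\Delta$. Apply (5) to $B=E\oplus\Delta$ with $i=p=1$. Then $b_1=\mathbf 1-e_1$ and $b_j=\mathbf 1$ for $j\ne1$. Hence $K$ and $L_j$ are symmetric with $\|K\|_F^2=2P-1$ and $\|L_j\|_F^2=2P+2$.

For (a), take $\Theta=K$ and all $\Lambda_{i,j}=0$. The increment (5) is $\|K\|_F^2=\sqrt{2P-1}\,\|\Theta\|_F$.

For (b), take $\Lambda_{1,2}=\Lambda_{2,1}=L_2$ and all other parameters zero. The increment is $\|L_2\|_F^2=\sqrt{2P+2}\,M$.

In both cases, (3) shows that $\epsilon^*$ is at least the left side of (4). Theorem 1 gives the reverse inequality. □

## B PROOF OF THEOREM 2

**Part (a).** Let $B'=B\oplus\Delta$ for a difference $\Delta$ of $f$. By (2),

$$H(B)-H(B')=\langle\Theta,G\rangle+\sum_{i<j}\langle\Lambda_{i,j},G_{i,j}\rangle,$$

where

$$G=\sum_i\big(b_ib_i^\top-b_i'b_i'^\top\big),\qquad G_{i,j}=\big(b_ib_j^\top+b_jb_i^\top\big)-\big(b_i'b_j'^\top+b_j'b_i'^\top\big).$$

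At most $r_f$ summands of $G$ are nonzero, so its $P^2$ entries lie in $[-r_f,r_f]$. The $P^2$ entries of $G_{i,j}$ lie in $[-2,2]$. Cauchy–Schwarz and (3) give

$$\epsilon^*\le r_fP\,\|\Theta\|_F+2P\,S.$$

By hypothesis, $r_fP=s_f$, and either $2P\le s_f$ or $S=0$. Hence $\epsilon^*\le s_f(\|\Theta\|_F+S)\le\epsilon$.

**Part (b).** We first find parameters for which

$$H(E)-H(E\oplus\Delta)>s_f\big(\|\Theta\|_F+S\big). \tag{7}$$

Let $k_i$ be the number of ones in row $i$ of $\Delta$, so that $\sum_ik_i=s_f$. Note that $\|\mathbf 1\mathbf 1^\top\|_F=P$.

If $\Delta$ has a mixed row, take $\Theta=\mathbf 1\mathbf 1^\top$ and all $\Lambda_{i,j}=0$. The right side of (7) is $s_fP$, and the left side is

$$\sum_i\big(P^2-(P-k_i)^2\big)=s_fP+\sum_ik_i(P-k_i)>s_fP.$$

Otherwise $N\ge2$, one row $i$ of $\Delta$ is all ones, and the other rows vanish. Thus $s_f=P$. Choose $j\ne i$, take $\Lambda_{i,j}=\Lambda_{j,i}=\mathbf 1\mathbf 1^\top$, and set all other parameters to zero. The left side of (7) is $2P^2$, and the right side is $P^2$.

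In both cases the parameter matrices are positive semidefinite with nonnegative entries. Adding $\delta(I+\mathbf 1\mathbf 1^\top)$ to each, with $\delta>0$, makes them positive definite with positive entries. By continuity, the strict inequality (7) persists for small $\delta$. Finally, multiply all parameters by the positive constant that makes the right side of (7) equal to $\epsilon$. Both sides scale by that constant. Then (1) holds, while (3) gives $\epsilon^*>\epsilon$. □
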